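\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Best constants under $k$-wise independence]{On the best Khintchine constants for $k$-wise independent Rademacher random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $C(N,p,k)$ be the best constant in the upper Khintchine inequality for $N$ signs which are $k$-wise independent. For $k=2,3$ we compute it for every odd $N\ge5$ and every $p>2$. For $k\geq4$ we give an exact formula when $N$ is large in terms of $p$ and $k$, provided that $p>14/3$ if $k=4,5$, and $p>\frac52\lfloor k/2\rfloor$ if $k\ge6$. In all these cases the extremal coefficients have equal moduli, with at most one exception. The exception does occur: for $k=4$ and $p=6$ it is present for a set of $N$ of density $1/3$. The threshold $14/3$ for this description of the extremizers cannot be lowered.

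\medskip
\noindent 2020 Classification: 60E15, 46B06
\end{abstract}

\maketitle

\section{Introduction}

A Rademacher random variable takes each of the values $\pm1$ with probability $1/2$. For independent Rademacher variables $\bar\eps_1,\dots,\bar\eps_N$ and $p\ge2$, Khintchine's inequality gives
$$
\Big(\EE\Big|\sum_{i=1}^Na_i\bar\eps_i\Big|^p\Big)^{1/p}\le C(p)\|a\|_2,\qquad a\in\R^N,
$$
with one constant for all $N$. This paper concerns the best constant when only small groups of signs are required to be independent.

\begin{definition}
A random vector $\eps\in\{-1,1\}^N$ is \emph{$k$-wise independent} if any $k$ of its coordinates are independent Rademacher variables.
\end{definition}

Following Pass and Spektor \cite{PS1}, we put
$$
C(N,p,k)=\max_{\substack{\|a\|_2=1\\ \eps\ k\text{-wise independent}}}\Big(\EE\Big|\sum_{i=1}^Na_i\eps_i\Big|^p\Big)^{1/p}.
$$
A maximizing pair $(a,\eps)$, and its vector $a$, will be called \emph{extremal}.

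The main theorem of \cite{PS1} solves the problem with equal coefficients for $k=2$ and even $N$, which gives $C(N,p,2)\ge N^{1/2-1/p}$. In \cite{PS2} the same authors showed that this is an equality, for $k=3$ as well. They also proved that $C(N,p,k)\le C(k)^{k/p}N^{1/2-k/2p}$ for even $k\le p$. That power of $N$ is correct, because the largest probability that $k$-wise independent signs all equal $1$ has order $N^{-\lfloor k/2\rfloor}$. For this probability see Benjamini, Gurel-Gurevich and Peled \cite{BGP}, Peled, Yadin and Yehudayoff \cite{PYY}, and, for exact expressions, Berend, Ernst, Kontorovich and Kumar \cite{BEKK}. Two finer questions remain:
\begin{enumerate}
\item[1.] What is the exact value of $C(N,p,k)$?
\item[2.] Must the extremal coefficients have equal moduli?
\end{enumerate}

In Section 2 we answer both for $k=2,3$, all odd $N\ge5$ and all $p>2$. We prove that
$$
C(N,p,2)^p=\max\Big\{(N-1)^{p/2-1},\ \frac{N^p+N}{(N+1)N^{p/2}}\Big\}.
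$$
The extremal vector jumps from a multiple of $(1,\dots,1,0)$ to a multiple of $(1,\dots,1)$ at an exponent between $17/5$ and $4$.

In Section 3 we take $k=4,5$ and $p>14/3$, or $k\ge6$ and $p>\frac52\lfloor k/2\rfloor$. For large $N$, every extremal vector is proportional to $(1,\dots,1,t)$ with $0\le t\le1$, up to signs and order. The constant is then the maximum of a bounded number of explicit functions of $t$. For $p<4\lfloor k/2\rfloor$ the answer to the second question depends on the arithmetic of $N$. For example, if $k=4$ and $14/3<p<8$, equal coefficients fail to be extremal for a set of $N$ of density $8/p-1$. If $k=4,5$ and $4<p<14/3$, then for infinitely many $N$ even one exceptional coefficient is not enough.

Several tools come from earlier work. Linear programming duality is used for these problems in \cite{PS1,BGP,PYY}. Polynomials that vanish at pairs of neighbouring lattice points are standard in discrete moment problems \cite{Pr,PYY}. The observation that an odd-valued linear form in the signs has square at least $1$ underlies the hypermetric inequalities \cite{DL}. Our main task is to optimize over the coefficients and the law together.

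Throughout, $\|a\|_2=1$ and, after changing signs, $a_i\ge0$. We write
$$
\one=(1,\dots,1),\qquad S=a\cdot\eps,\qquad T=\one\cdot\eps,\qquad A=\|a\|_1 .
$$
We use three standard facts (see \cite{BGP,PYY}). First, $\eps$ is $k$-wise independent if and only if polynomials of degree at most $k$ have the same mean at $\eps$ as at $\bar\eps$. Second, multiplying a $2m$-wise independent vector by one independent sign makes it symmetric and $(2m+1)$-wise independent. Hence $k=2m$ and $k=2m+1$ have the same constant and the same extremal vectors. Third, suppose that $Z\in\{-n,-n+2,\dots,n\}$ has the first $k$ moments of $\bar\eps_1+\dots+\bar\eps_n$. Then a uniformly chosen point of $\{-1,1\}^n$ with sum $Z$ is $k$-wise independent. Indeed, the conditional mean of a product of $l$ distinct coordinates is a polynomial in $Z$ of degree $l$, with the parity of $l$.

\section{The value of $C(N,p,2)$ for odd $N$}

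The first theorem treats the parity left open in \cite{PS1,PS2}.

\begin{theorem}\label{pair}
Let $N\ge5$ be odd, $p>2$ and $k\in\{2,3\}$. Put
$$
V_0(p)=(N-1)^{p/2-1},\qquad V_1(p)=\frac{N^p+N}{(N+1)N^{p/2}}.
$$
Then $C(N,p,k)^p=\max\{V_0(p),V_1(p)\}$. The two values agree at exactly one $p_N>2$, and $17/5<p_N<4$. Up to signs, order and normalization, the extremal vectors are $(1,\dots,1,0)$ for $p<p_N$, $(1,\dots,1)$ for $p>p_N$, and both of these for $p=p_N$.
\end{theorem}

\begin{proof}
We first attain the two values, then prove optimality at $p_N$, and finally pass to the other exponents.

\emph{Step 1: the examples.} The law of \cite{PS1} on $N-1$ coordinates, with one more independent sign, gives $V_0$. For $V_1$, take equal coefficients and a symmetric $T$ with
\begin{equation}\label{twopoint}
\PP(|T|=N)=\frac1{N+1},\qquad \PP(|T|=1)=\frac N{N+1}.
\end{equation}
This is allowed because $\EE T^2=N$.

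The function $\log(V_1/V_0)$ is strictly convex in $p$ and vanishes at $2$. With $x=1/N$, it has the sign of
$$
1+x^{p-1}-(1+x)(1-x)^{p/2-1}.
$$
This is positive for $p=4$. For $p=17/5$ it is convex in $x$, zero at $x=0$ and negative at $x=1/5$. So $p_N$ is unique and lies in $(17/5,4)$. The expression is positive at $p=7/2$, $x=1/5$, so also $p_5<7/2$.

In Steps 2 and 3 let $p=p_N$. Let $(a,\eps)$ be extremal, $V=\EE|S|^p\ge V_0=V_1$, and $v=N-A^2\geq0$. Since $V\le A^{p-2}\EE S^2=A^{p-2}$, we have $v\le1$. If $v=1$, then $V=V_0$ and $|S|\in\{0,A\}$ almost surely. Every nonzero $a_i=\EE S\eps_i$ then equals $A\,\PP(|S|=A)$, so $a$ has $N-1$ equal coordinates and one zero. It remains to consider $v<1$. The Lagrange condition for $a$ is $\EE|S|^{p-2}S\eps_i=Va_i$, and summing over $i$ gives
\begin{equation}\label{lagr}
\EE|S|^{p-2}ST=VA.
\end{equation}

\emph{Step 2: if $v\le1/N$, then $v=0$ and $V=V_1$.} Write $X=NS/A=T+B$ with $B=b\cdot\eps$. Then $\sum b_i=0$ and $\|b\|_2^2=Nv/(N-v)\le N/(N^2-1)$. By Cauchy--Schwarz,
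$$
B^2\le\|b\|_2^2\Big(N-\frac{T^2}N\Big)\le\frac{N^2-T^2}{N^2-1}\le1.
$$
Put $\tau=|T|$. It follows that $XT\ge0$, that $|X|=\tau\pm B$, and that $B^2\le|B|\le(N-\tau)/2$. Therefore
\begin{multline*}
\tfrac{N(N-1)}{N+1}(\tau^2-1)+B^2-\tau(|X|-1)^2\\
=(\tau-1)\Big[(N-\tau)\big(\tau+\tfrac{N-1}{N+1}\big)\mp2\tau B-B^2\Big]\ge0 .
\end{multline*}
Since $p>3$, Hermite interpolation at $1,1,N$ gives
$$
x^{p-1}\le1+(p-1)(x-1)+K(x-1)^2\quad(0\le x\le N),\qquad 0<K<\frac{N^{p-1}}{(N-1)^2},
$$
with equality at $1$ and $N$. We have $\EE\tau|X|=\EE TX=N$. Also $\EE\tau\ge2N/(N+1)$, because $(\tau-1)(N-\tau)\ge0$. Combining these facts,
\begin{align*}
\EE\tau|X|^{p-1}&\le(p-1)N-(p-2)\frac{2N}{N+1}+K\frac{N(N-1)^2}{N+1}+K\|b\|_2^2\\
&=N^{p/2}V_1+K\|b\|_2^2 .
\end{align*}
The last equality holds because each estimate is exact for $b=0$ and the law \eqref{twopoint}.

Put $x=\|b\|_2^2/N\le1$. By \eqref{lagr}, the left side equals $N^{p/2}V(1+x)^{p/2-1}$, which is at least $N^{p/2}V(1+\frac25x)$. On the other hand,
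$$
\frac{NK}{N^{p/2}V_1}\le\frac{N+1}{(N-1)^2}\le\frac38 .
$$
Thus $V(1+\frac25x)\le V_1(1+\frac38x)$, which forces $x=0$ and $V=V_1$.

\emph{Step 3: the range $1/N<v<1$ is impossible.} Put $s=A^2=N-v$ and
\begin{gather*}
\sigma=AS,\qquad y=\sigma-T,\qquad W=|\sigma|/s\le1,\\
e=\frac{1-v^2}{sv}\in(0,1),\qquad L=T-(1-e)y,\qquad \gamma=\frac{N^{p-3}+1}{N^{p-2}-1}.
\end{gather*}
By Step 1, $\gamma\ge1/(N-1)$, and $\gamma\ge5/16$ if $N=5$. We claim that, at every point of the cube,
\begin{equation}\label{cert}
W^{p-2}\sigma L\le T^2-1+\gamma\sigma^2(1-W^{p-2}).
\end{equation}
By \eqref{lagr}, both $W^{p-2}\sigma L$ and $W^{p-2}\sigma^2$ have mean $Vs^{2-p/2}$. So \eqref{cert} implies
$$
V_0\,s^{2-p/2}\le\frac{N-1+\gamma s}{1+\gamma}.
$$
As functions of $s$, the two sides agree at $N-1$ and, since $V_0=V_1$, at $N$. The left side is strictly concave and $N-1<s<N$, so this is a contradiction.

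To prove \eqref{cert} we may assume, by symmetry, that $\sigma>0$. We may also assume that $L=(2-e)T-(1-e)\sigma>0$, so that $T=N-2r\ge1$, where $r$ counts the minus signs. The numbers $u_i=1-Aa_i$ satisfy $\sum u_i=\sum u_i^2=v$, and $y=-\sum u_i\eps_i$. Cauchy--Schwarz gives $y\le2\sqrt{rv}-v$ and $y^2\le Nv$. Hence
\begin{equation}\label{geom}
s-\sigma=2r-v-y\ge2r-2\sqrt{rv},\qquad ey^2\le\frac Ns(1-v^2)\le1 .
\end{equation}

If $T=N$, then $\sigma=s$ and $y=-v$, and both sides of \eqref{cert} equal $N^2-1$.

If $T=1$, the claim reads $W^{p-3}(\sigma+L/\gamma)/s\le1$. The left side is at most
$$
(\sigma/M)^{2/5}(\sigma/M+gL),
$$
where $(M,g)=(4,\frac45)$ for $N=5$ and $(M,g)=(6,1)$ for $N\ge7$. For $\sigma\le1$ we have $L\le2-\sigma$, which gives the bound $2gM^{-2/5}<1$. For $\sigma\ge1$, \eqref{geom} gives $ey\le1$, so $L\le\min\{1,3-\sigma\}$. The resulting bound increases on $[1,2]$ and decreases on $[2,3]$. At $\sigma=2$ it equals $\frac{13}{10}2^{-2/5}$ or $\frac433^{-2/5}$, and both are less than $1$.

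Now let $3\le T\le N-2$. Write $\sigma L=T^2-1+J$, where
$$
J=1-y^2+e\sigma y=1-(1-e)y^2+eTy.
$$
Since $W^{p-2}\le W$ and $\gamma\ge1/(N-1)$, it suffices to prove
\begin{equation}\label{Jbound}
\sigma J\le(s-\sigma)\Big(T^2-1+\frac{\sigma^2}{N-1}\Big).
\end{equation}
For $y\le0$ this follows from $J\le1$, $\sigma\le T$ and $s-\sigma\ge1$. So let $y>0$.

Suppose that $r\ge2$, so that $N\ge7$. If $y\le1$, then $\sigma J\le(T+1)^2\le2(T^2-1)$ and $s-\sigma\ge2$. If $y>1$, then $J\le ey(T+1)$ and $\sigma\le2(T-1)y$, so $\sigma J\le2ey^2(T^2-1)$. In this case \eqref{geom} gives
$$
2ey^2\le\tfrac73(1-v^2)\le3-2v\le\tfrac32r-2v\le s-\sigma .
$$
Thus \eqref{Jbound} holds in both cases.

Suppose that $r=1$, and put $\beta=\sqrt v$. Then $y\le\beta(2-\beta)<1$ and $\sigma\le T+1=N-1$. Since $(\sigma-T-1)(\sigma-T^2+1)\ge0$, the last factor in \eqref{Jbound} is at least $T\sigma$. It is therefore enough to show that $J\le T(1-y)+T(1-v)$. We have $1-y^2\le2(1-y)$, $T\ge3$ and $1-y\ge(1-\beta)^2$, so this reduces to
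$$
\frac{e\sigma y}{1-v}\le T+\frac{1-\beta}{1+\beta}.
$$
By \eqref{geom}, $W\le(T+2\beta)/N$. The left side is $W(1+v)y/v$, so it is at most
$$
\frac{T+2\beta}N\Big(\beta+\frac1\beta\Big)(2-\beta).
$$
For $N\ge7$ we use $(\beta+1/\beta)(2-\beta)\le2/\beta$ and obtain the bound $2T/\sqrt N+4/N\le T$. For $N=5$ the expression equals $\frac15(6+\beta-2\beta^2)(\beta+1/\beta)$. This is at most $3$ if $\beta\ge\frac12$. If $5^{-1/2}<\beta<\frac12$, it is at most $\frac{49}{40}\cdot\frac6{\sqrt5}<\frac{10}3\le3+\frac{1-\beta}{1+\beta}$. This proves \eqref{cert}, and with it the theorem for $p=p_N$.

\emph{Step 4: the other exponents.} For $2<p<p_N$, H\"older's inequality gives
$$
\EE|S|^p\le(\EE|S|^{p_N})^{(p-2)/(p_N-2)}\le V_0(p).
$$
Equality requires that $a$ be extremal at $p_N$ and that $|S|$ be constant on $\{S\neq0\}$. For equal coefficients $S$ never vanishes, so this would give $\EE|S|^p=1<V_0(p)$.

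For $p>p_N$, choose $c_0,c_1,c_2$ so that $x^p-c_2x^{p_N}-c_1x^2-c_0$ has a double zero at $N^{-1/2}$ and a zero at $N^{1/2}$. By Descartes' rule of signs for real exponents, such a choice exists, there are no further positive zeros, and $c_2>0$. The function is therefore nonpositive on $[0,\sqrt N]$, and
$$
\EE|S|^p\le c_0+c_1+c_2V_1(p_N)=V_1(p),
$$
where the equality comes from \eqref{twopoint}. An extremal $a$ must again be extremal at $p_N$, and $(1,\dots,1,0)$ gives at most $V_0(p)<V_1(p)$.
\end{proof}

\begin{remark}
The formula also holds for $N=3$, by a known result. In that case $|S|$ has the same law as for independent signs, and the values of $S$ on $\{\eps_1\eps_2\eps_3=1\}$ form an arbitrary vector in $\R^4$ of sum zero and length $2$. Zhang \cite{Z}, proving a conjecture of Holevo and Utkin, showed that for $p>2$ the ratio $\|x\|_p/\|x\|_2$ on zero-sum vectors in $\R^4$ is largest at $(1,-1,0,0)$ or at $(3,-1,-1,-1)$. These give $V_0$ and $V_1$.
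\end{remark}

\section{The value of $C(N,p,k)$ for $k\ge4$}

In this section $m=\lfloor k/2\rfloor\ge2$ and $p>2m$ are fixed, and
$$
\lambda=p/2-m,\qquad n=N-1,\qquad \bar Z=\bar\eps_1+\dots+\bar\eps_n.
$$
Let $q$ be the monic Hermite polynomial of degree $m$ for a standard Gaussian variable $G$, and let $x_1,\dots,x_m$ be its zeros. Let $\phi$ be the even $2$-periodic function with $\phi(x)=x(2-x)$ on $[0,2]$. Put
\begin{gather*}
\ell_N(u)=\lambda\phi(u)+\sum_{j=1}^m\phi(x_j\sqrt N-N+u),\qquad \ell_N^*=\min_{0\le u\le1}\ell_N(u),\\
d_j=\dist(x_j\sqrt N-N,2\ZZ),\qquad \kappa=\sum_{j=1}^m\frac{m!}{q'(x_j)^2}|x_j|^p .
\end{gather*}
The zeros are symmetric about $0$. Hence $\ell_N$ is even, and averaging over $\pm u$ gives
\begin{equation}\label{ell}
\ell_N(u)=\lambda\phi(u)+\sum_j\big[\phi(d_j)-u^2+2(u-d_j)_+\big],\qquad0\le u\le1 .
\end{equation}

Let $\Omega_N$ consist of $\pm n$ and the points of $n+2\ZZ$ at distance less than $4$ from some $x_j\sqrt N$. It has at most $4m+2$ elements. Call $Y\subset\Omega_N$ \emph{admissible} if $|Y|=2m+1$ and all the numbers
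$$
P_Y(y)=\EE\prod_{y'\in Y\setminus\{y\}}\frac{\bar Z-y'}{y-y'},\qquad y\in Y,
$$
are nonnegative. Then $P_Y$ is the unique law on $Y$ with the first $2m$ moments of $\bar Z$.

\begin{theorem}\label{main}
Suppose that $k\in\{4,5\}$ and $p>14/3$, or that $k\ge6$ and $p>5m/2$. There are $N_0$ and $c>0$, depending on $p$ and $k$, such that the following hold for $N\ge N_0$.
\begin{enumerate}
\item[(a)] Up to signs and order, each extremal vector is proportional to $(1,\dots,1,1-u)$, where $u\in\{0\}\cup[c,1]$ and $\ell_N(u)=\ell_N^*+o(1)$ as $N\to\infty$.
\item[(b)] The constant is
$$
C(N,p,k)^p=\max_{Y\text{ admissible}}\ \max_{0\le t\le1}\ \frac{\sum_{y\in Y}P_Y(y)|y+t|^p}{(N-1+t^2)^{p/2}}.
$$
\item[(c)] As $N\to\infty$,
$$
C(N,p,k)^p=\kappa+\frac{N^{p/2}}{\binom Nm}\Big(1-\frac{\ell_N^*+o(1)}N\Big).
$$
\end{enumerate}
\end{theorem}

We first construct laws that give the lower bound in (c). We then prove a matching upper bound, which locates the extremal vectors approximately. A local argument makes this description exact.

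We argue along arbitrary sequences of pairs $(a,\eps)$ with $N\to\infty$, and take $\eps$ symmetric. Implied constants depend on $p$, $m$ and the constants in the hypotheses. Among the lemmas, only Lemma \ref{near} needs more than $p>2m$. The \emph{deficit} $\Delta$ of a pair is defined by
$$
\EE|S|^p=\kappa+\frac{N^{p/2}}{\binom Nm}\Big(1-\frac\Delta N\Big).
$$
Note that $N^{p/2}/\binom Nm=m!N^\lambda\big(1+\binom m2/N+O(N^{-2})\big)$.

Put $q_j(x)=q(x)/(x-x_j)$. We have $\sum x_j=0$ and $\sum x_j^2=m(m-1)$. Orthogonality and the identity $q'=\sum q_j$ give
\begin{equation}\label{orth}
\EE q(G)^2=\EE q_j(G)^2=m!,\qquad\EE(qq_j)(G)=\EE(q_iq_j)(G)=0\quad(i\ne j).
\end{equation}
For a fixed polynomial $f$ of degree at most $2m$, expansion in cumulants gives $\EE f(S)=\EE f(G)+O(\sum a_i^4)$. The fourth cumulant of $T/\sqrt N$ is $-2/N$, and $\EE(q^2)^{(4)}(G)=6\EE q''(G)^2=6m(m-1)m!$. So the same expansion gives
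\begin{equation}\label{q2}
\EE q(T/\sqrt N)^2=m!\Big(1-\tbinom m2/N\Big)+O(N^{-2}).
\end{equation}

Let $H$ be the Hermite interpolant of $|x|^p$ at the doubled nodes $x_j$. It is even, so its degree is at most $2m-2$, and $\EE H(G)=\kappa$ by Gaussian quadrature. We have
\begin{equation}\label{herm}
|x|^p=H(x)+q(x)^2\psi(x),\qquad\psi(x)=|x|^{2\lambda}(1+O(x^{-2}))\text{ as }|x|\to\infty .
\end{equation}
Here $\psi$ is continuous and nonnegative. This follows from the Hermite--Genocchi formula, which writes a divided difference of $f$ of order $r$ as an average of $f^{(r)}/r!$ over convex combinations of the nodes. In particular, if $\sum a_i^4=O(1/N)$ and $\PP(F)=O(N^{-m})$, then
\begin{equation}\label{low}
\EE|S|^p\ge\kappa+\EE[|S|^p;F]-O(1/N).
\end{equation}

By a \emph{bounded form} we mean a function $\alpha+\alpha'\eps_1\eps_2+v\cdot\eps$ with $|\alpha|+|\alpha'|+\|v\|_1=O(1)$.

\begin{lemma}\label{prod}
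For $1\le j\le m$, let $f_j=\alpha_j+\alpha_j'\eps_1\eps_2+(z^j-\one)\cdot\eps$ be a bounded form and let $g_j\in[0,1]$. Put $Q=\prod_j\big((T-x_j\sqrt N+f_j)^2-g_j^2\big)$. Then
$$
\frac{\EE Q}{m!N^m}=1+\frac1N\Big[-\binom m2+\sum_j\big(\|z^j\|_2^2-N+\alpha_j^2+\alpha_j'^2-g_j^2\big)\Big]+O(N^{-3/2}).
$$
\end{lemma}

\begin{proof}
Since $(\eps_1\eps_2)^2=1$, the degree of $Q$ on the cube is at most $2m+1$. We may therefore take the signs independent. With $q$ and $q_j$ evaluated at $X=T/\sqrt N$,
$$
\frac Q{N^m}=q^2+\frac2{\sqrt N}\sum_jf_jqq_j+\frac1N\Big[\sum_j(f_j^2-g_j^2)q_j^2+4\sum_{i<j}f_if_jq_iq_j\Big]+O\Big(\frac{1+X^{2m}}{N^{3/2}}\Big).
$$
For a fixed polynomial $f$ and $|I|\le4$, taking finite differences gives $\EE f(X)\prod_{i\in I}\eps_i=O(N^{-|I|/2})$. Exchangeability gives $\EE\eps_if(X)=N^{-1/2}\EE Xf(X)$. Hence, by \eqref{orth},
\begin{align*}
\EE f_jqq_j&=m!N^{-1/2}\,\one\cdot(z^j-\one)+O(1/N),\\
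\EE f_if_jq_iq_j&=m!\,\delta_{ij}\,\EE f_j^2+O(N^{-1/2}).
\end{align*}
Now use \eqref{q2} and $2\,\one\cdot(z-\one)+\|z-\one\|_2^2=\|z\|_2^2-N$.
\end{proof}

\begin{lemma}\label{constr}
Let $c_j\in N+2\ZZ$ satisfy $s_j:=c_j-x_j\sqrt N=O(1)$. Let $|t|\le1$ and $\nu_t=\frac{1+t}2\delta_n+\frac{1-t}2\delta_{-n}$. For large $N$ there is a unique signed measure on $\{\pm n\}\cup\{c_j\pm1:j\le m\}$ which has the moments of $\bar Z$ of orders $0,\dots,2m$ and whose restriction to $\{\pm n\}$ is a multiple $\pi\nu_t$. It satisfies
\begin{equation}\label{pi}
\pi=\binom Nm^{-1}\Big(1+\frac1N\sum_j(s_j^2+2ts_j)+O(N^{-3/2})\Big),
\end{equation}
and its mass at $c_j\pm1$ is a positive multiple of $1\mp(s_j+t)+O(N^{-1/2})$.

Consequently, extremal pairs satisfy $\Delta\le\ell_N^*+o(1)$.
\end{lemma}

\begin{proof}
Let $Q(z)=\prod_j((z-c_j)^2-1)$, and let $Q_j$ be this product without its $j$th factor. Consider $\Lambda f=\EE f(\bar Z)-\pi\nu_t(f)$ on polynomials of degree at most $2m$. It is represented by a signed measure on the zeros of $Q$, necessarily unique, exactly when $\Lambda Q=0$. Direct expansion gives
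$$
\nu_t(Q)=N^{2m}\Big(1-\frac1N\Big[2m+m(m-1)+2t\sum_js_j\Big]+O(N^{-3/2})\Big).
$$
Lemma \ref{prod}, with $z^j=(1,\dots,1,0)$, $\alpha_j=-s_j$, $\alpha_j'=0$ and $g_j=1$, now gives \eqref{pi}.

Expanding in the variable $z/\sqrt N$ and using \eqref{orth}, we find, up to errors $O(N^{m-3/2})$,
$$
\EE Q_j(\bar Z)=m!N^{m-1},\qquad\EE(\bar Z-c_j)Q_j(\bar Z)=-s_jm!N^{m-1}.
$$
To the same accuracy, the integrals of these two polynomials against $\pi\nu_t$ are $0$ and $t\,m!N^{m-1}$. The polynomial $(1\pm(z-c_j))Q_j(z)$ is positive at $c_j\pm1$ and vanishes at the other zeros of $Q$. Applying $\Lambda$ to it gives the assertion about the masses.

Choose $u\in[0,1]$ with $\ell_N(u)=\ell_N^*+o(1)$ and $|u-d_j|\ge N^{-1/4}$ for all $j$. Put $t=1-u$, and let $c_j\in N+2\ZZ$ be nearest to $x_j\sqrt N-t$. Then
$$
1-|s_j+t|=\dist(x_j\sqrt N-N+u,2\ZZ)\ge N^{-1/4},
$$
so the measure is a probability law. Realize it as the law of the sum $Z$ of a $2m$-wise independent $\xi\in\{-1,1\}^n$. With an independent sign $\zeta$, the vector $\eps=(\zeta\xi,\zeta)$ is $(2m+1)$-wise independent. For $a$ proportional to $(1,\dots,1,t)$ we have $|S|=|Z+t|/\sqrt{n+t^2}$, and its conditional mean on $\{|Z|=n\}$ is $\sqrt{n+t^2}$. By \eqref{low}, \eqref{pi} and Jensen's inequality,
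\begin{align*}
\Delta&\le\frac p2(1-t^2)-\sum_j(s_j^2+2ts_j)+o(1)\\
&=\lambda(1-t^2)+\sum_j\big(1-(s_j+t)^2\big)+o(1)=\ell_N(u)+o(1).\qedhere
\end{align*}
\end{proof}

The upper bound begins with a rough description of the pairs that can compete.

\begin{lemma}\label{rough}
If $\Delta\le O(1)$, then
$$
\|\sqrt Na-\one\|_2=O(1)\qquad\text{and}\qquad J:=\EE\,q(S)^2\big(1-|S|/\sqrt N\big)=O(1/N).
$$
Moreover, each $x_j$ is within $O(N^{-1/2})$ of an atom of $S$.
\end{lemma}

\begin{proof}
Let $e_m$ be the $m$th elementary symmetric polynomial in the $a_i\eps_i$. Then $\EE(m!e_m)^2\le m!$. Newton's identities give $m!e_m=S^m+O(|S|^{m-2})$ for $|S|\ge1$. Splitting at $|S|=\log N$, we obtain
$$
\EE|S|^p\le(\log N)^p+(m!+o(1))A^{2\lambda}.
$$
Hence $\rho:=\|a-\one/\sqrt N\|_2^2=2(1-A/\sqrt N)$ tends to $0$. Also $\sum a_i^4\le8/N+8\rho^2$.

For $|x|\le\sqrt N$ we have $\psi(x)\le N^\lambda\big(1-c(1-|x|/\sqrt N)+C/N\big)$ with some $c>0$. Taking means in \eqref{herm} gives
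$$
\EE|S|^p\le\kappa+N^\lambda\big(m!-cJ+O(1/N+\rho^2)\big).
$$
Thus $J=O(1/N+\rho^2)$. But $J\ge\frac\rho2(m!-o(1))$, because $|S|\le A$. So both $\rho$ and $J$ are $O(1/N)$.

Finally, let $\delta$ be the distance from $x_j$ to the support of $S$. Then $\delta^2\,\EE[q_j(S)^2;|S|\le\sqrt N/2]\le2J$. The expectation tends to $m!$, since $\EE S^{2m}=O(1)$.
\end{proof}

The next lemma is the main estimate. It turns a gap in the range of a form into a lower bound on the deficit.

\begin{lemma}\label{key}
Suppose that $\Delta\le O(1)$. There is $\mu\in[-1,1]^N$, with $\sum(1-\mu_i)=O(1)$, that has the following property for any labelling of the coordinates. If $h_j$ are bounded forms, $g_j\in[0,1]$, and
\begin{equation}\label{gap}
|\mu\cdot\eps-x_j\sqrt N+h_j(\eps)|\ge g_j\qquad\text{for all }\eps\in\{-1,1\}^N,\ j\le m,
\end{equation}
then
$$
\Delta\ge\frac p2\|\sqrt Na-\mu\|_2^2+\lambda D+\Gamma-o(1),
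$$
where $D=\sum_i(1-\mu_i^2)$ and $\Gamma=\sum_j(g_j^2-\EE h_j^2)$. Every permutation that preserves $a$ and the law of $\eps$ also preserves $\mu$.
\end{lemma}

\begin{proof}
Let $F=\{|S|\ge\sqrt N/\log N\}$ and $V=\EE[|S|^p;F]$. By Lemma \ref{rough}, $\EE[(q^2\psi)(S);F^c]=o(N^{\lambda-1})$. Also $\EE[|H(S)|;F]=O(N^{-1}\log^2N)$. So \eqref{herm} gives
\begin{equation}\label{V}
\EE|S|^p=\kappa+V+o(N^{\lambda-1}).
\end{equation}
Let $\EE^*$ denote expectation with density $2S^p/V$ on $F\cap\{S>0\}$. Put
$$
\mu_i=\EE^*\eps_i,\qquad w=1-S/\sqrt N,\qquad\sigma=\sqrt NS=N(1-w).
$$
On $F$ we have $|S|^p\le CN^\lambda q(S)^2$, so $\EE^*w=O(1/N)$. All but $O(1)$ of the $a_i$ exceed $1/(2\sqrt N)$. The number $r$ of minus signs therefore satisfies $r\le Nw+O(1)$, and $\sum(1-\mu_i)=2\EE^*r=O(1)$.

Define $f_j$ by $T+f_j=\mu\cdot\eps+h_j$, and take $z^j$ and $Q$ from Lemma \ref{prod}. By \eqref{gap}, $Q\ge0$ on the cube. The vector $\one-\sqrt Na$ has bounded length and bounded coordinate sum. Hence Cauchy--Schwarz gives
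$$
B_j:=z^j\cdot\eps-\sigma=O(1+\sqrt r)=O(\sqrt{1+Nw}).
$$
The product $Q(\eps)Q(-\eps)$ has two factors for each $j$, both of the form $(\sigma+B_j)^2-(x_j\sqrt N+O(1))^2$. For $\sigma\ge N/\log N$, expanding the logarithm gives
$$
\log\frac{\sqrt{Q(\eps)Q(-\eps)}}{\sigma^{2m}}=\frac1N\sum_j(2B_j-x_j^2)+O\Big(\frac{\log^4N}{\sqrt N}\Big(w+\frac1N\Big)\Big).
$$
The error has $\EE^*$-mean $o(1/N)$, and $\EE^*B_j=z^j\cdot\mu-N+N\EE^*w$. Using symmetry, the inequality $(1-w)^{-2\lambda}\ge e^{2\lambda w}$ and Jensen's inequality, we get
\begin{align*}
\EE Q&\ge V\,\EE^*\big[S^{-p}\sqrt{Q(\eps)Q(-\eps)}\big]\\
&\ge VN^{m-\lambda}\exp\Big(p\,\EE^*w+\frac2N\sum_j(z^j\cdot\mu-N)-\frac{m(m-1)+o(1)}N\Big).
\end{align*}
Insert Lemma \ref{prod}, and use the identities
$$
2N\EE^*w=\|\sqrt Na-\mu\|_2^2+D,\qquad\|z^j\|_2^2-2z^j\cdot\mu+N+\alpha_j^2+\alpha_j'^2=\EE h_j^2+D.
$$
The result is
$$
V\le m!N^\lambda\Big(1+\frac1N\Big[\binom m2-\frac p2\|\sqrt Na-\mu\|_2^2-\lambda D-\Gamma+o(1)\Big]\Big).
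$$
Together with \eqref{V}, this proves the lemma.
\end{proof}

\begin{lemma}\label{near}
Under the hypotheses of Theorem \ref{main}, extremal vectors satisfy, after reordering, $\|\sqrt Na-(1,\dots,1,1-u)\|_2\to0$ for some $u=u_N\in[0,1]$. Moreover, $\ell_N(u)=\ell_N^*+o(1)$ and $\Delta=\ell_N^*+o(1)$.
\end{lemma}

\begin{proof}
By Lemmas \ref{constr} and \ref{key}, every choice satisfying \eqref{gap} gives
\begin{equation}\label{squeeze}
\frac p2\|\sqrt Na-\mu\|_2^2+\lambda D+\Gamma\le\Delta+o(1)\le\ell_N^*+o(1).
\end{equation}
The choice $h_j=g_j=0$ has $\Gamma=0$.

\emph{Step 1: rounding $\mu$.} Consider the $z\in\{-1,0,1\}^N$ with an even number of zeros and with all $u_i:=|z_i-\mu_i|\le1$. Choose one that minimizes $K=\sum\phi(u_i)$. The vector of signs of $\mu$ shows that $K\le D$. We have $u_i+u_l\le1$ for $i\ne l$. Otherwise, moving $z_i$ and $z_l$ one unit in the directions of $\mu_i$ and $\mu_l$ would lower $K$ by $2(u_i+u_l-1)$. Relabel so that $u_1\ge u_2\ge\cdots$, and put
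$$
K'=\sum_{i\ge3}\phi(u_i),\qquad\Sigma=\sum_{i\ge3}u_i^2,\qquad U=(\mu_1-z_1)\eps_1+(\mu_2-z_2)\eps_2 .
$$
Choose $r_j(\eps_1,\eps_2)\in[-1,1]$ so that $N+U-x_j\sqrt N+r_j$ is an odd integer. Since $z\cdot\eps\equiv N\pmod2$, the bounded forms $h_j=r_j-\sum_{i\ge3}(\mu_i-z_i)\eps_i$ satisfy \eqref{gap} with $g_j=1$. The corresponding value of $\Gamma$ is
\begin{equation}\label{G1}
\Gamma_1=\sum_j\EE\phi(x_j\sqrt N-N-U)-m\Sigma .
\end{equation}
Now $U$ is symmetric, $|U|=u_1\pm u_2$, and $\EE\phi(U)=\phi(u_1)+\phi(u_2)-2u_2$. Hence
\begin{equation}\label{avg}
\lambda K+\Gamma_1=\frac{\ell_N(u_1+u_2)+\ell_N(u_1-u_2)}2+\lambda(2u_2+K')-m\Sigma .
\end{equation}
Let $\theta=1/6$ if $m=2$, and $\theta=1/4$ if $m\ge3$. The hypothesis on $p$ says that $\lambda>\theta m$. In Steps 2 and 3 we show that, for large $N$,
\begin{equation}\label{claim}
\Sigma\le\theta(2u_2+K').
\end{equation}

Granting this, \eqref{squeeze} and \eqref{avg} show that $u_2$, $K'$, $D-K$, $\|\sqrt Na-\mu\|_2$, $\ell_N(u_1)-\ell_N^*$ and $\Delta-\ell_N^*$ all tend to $0$. In particular $D\le1+o(1)$. If $z$ has no zeros, then $|\mu_i|=1-u_i$ for all $i$. If it has zeros, each one with index at least $2$ contributes $1-o(1)$ to $D$. There is then exactly one such zero, so $z_1=0$ as well, and $u_1=|\mu_1|\to1$. In either case $(|\mu_i|)$ is within $o(1)$, in Euclidean norm, of a permutation of $(1,\dots,1,1-u_1)$. Since $a_i\ge0$, the lemma follows with $u=u_1$.

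\emph{Step 2: proof of \eqref{claim} for $m\ge3$.} Suppose that \eqref{claim} fails, and write $v=u_2\le1/2$. Since $\Sigma\le K'v/(2-v)$, we have, for either value of $\theta$,
\begin{equation}\label{fail}
\big((1+1/\theta)v-2\big)K'>2\phi(v).
\end{equation}
For $\theta=1/4$ this gives $v>2/5$ and $K'>3$, so $K>4.2$. Then $\lambda D>1.05\,m$, whereas $\ell_N^*\le\ell_N(0)\le m$. This contradicts \eqref{squeeze} with $\Gamma=0$.

\emph{Step 3: proof of \eqref{claim} for $m=2$.} Now \eqref{fail} gives $v>2/7$, $K'>1$ and $K>1.9$. The zeros of $q$ are $\pm1$, so $d_1=d_2=:d$. We show that some choice in \eqref{gap} has
\begin{equation}\label{goal}
K+3\Gamma\ge14d-13d^2 .
\end{equation}
Since $\ell_N(d)=\lambda\phi(d)+4d(1-d)$, this gives $\lambda K+\Gamma\ge\ell_N(d)+(\lambda-\frac13)(K-\phi(d))$, again contradicting \eqref{squeeze}.

By the computation behind \eqref{ell}, $\Gamma_1\ge2b$, where $b=d(1-d)+u_1+u_2-\sum u_i^2$. Put
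\begin{gather*}
\omega=1-2v,\qquad X=\sum_{i\ge3}2u_i(1-2u_i),\qquad X'=X-\omega(1+2\omega),\\
\delta=d-\tfrac12,\qquad\delta'=\delta-10\delta^2\le\tfrac1{40}.
\end{gather*}
By \eqref{fail} and the inequality $28v^2-25v+6>0$,
$$
X\ge\frac{2\omega K'}{2-v}\ge\frac{4v\omega}{7v-2}\ge\omega(3-4v)=\omega(1+2\omega),
$$
so $X'\ge0$. As $v\le u_1\le1-v$, we have $5u_1-4u_1^2\ge5v-4v^2$. Therefore
$$
K+3b=3d(1-d)+\sum_{i\le2}(5u_i-4u_i^2)+X\ge\tfrac{15}4-3\delta^2+X'.
$$
The right side of \eqref{goal} equals $\frac{15}4-3\delta^2+\delta'$, and it is at most $49/13$.

Suppose that \eqref{goal} fails for both $\Gamma=0$ and $\Gamma=\Gamma_1$. Then $X'+3|b|<\delta'$. It follows that $0<\delta<1/10$ and $3.69<K<3.77$. Since $\phi(u_1)+\phi(u_2)\le3/2$, we get $K'>2.19$, and hence $X\ge\frac52\omega$. As $\omega<3/7$,
$$
\tfrac1{40}>X'\ge\omega(\tfrac32-2\omega)\ge\tfrac9{14}\omega .
$$
So $\omega<1/25$, and consequently $X'\ge X/2$.

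Let $z'$ be a nearest point of $(\frac12\ZZ)^N$ to $\mu$, and let $e=\|z'-\mu\|_1$. The first two coordinates contribute at most $\omega$ to $e$, and the others at most $X$. Thus
$$
e\le\omega+X\le3X'<3\delta'\le\min\{3\delta,\tfrac3{40}\}.
$$
If $z'$ has $r$ noninteger coordinates, then $|K-3r/4|\le2e$. This forces $r=5$. Hence $K\ge\frac{15}4-e-e^2$, and $z'\cdot\eps\in\frac12+\ZZ$ on the cube.

Choose $\alpha_j$ with $x_j\sqrt N-\alpha_j\in\ZZ$ and $|\alpha_j|=\frac12-\delta$. The forms $h_j=\alpha_j+(z'-\mu)\cdot\eps$ satisfy \eqref{gap} with $g_j=\frac12$, and they give $\Gamma\ge2(\delta-\delta^2-e^2)$. Since $e+7e^2\le5\delta$,
$$
K+3\Gamma\ge\tfrac{15}4+6\delta-6\delta^2-e-7e^2\ge\tfrac{15}4+\delta-13\delta^2 .
$$
This is \eqref{goal}.
\end{proof}

It remains to turn approximate equality of the coefficients into exact equality. Let $M(t)$ be the maximum of $\EE|Z+t|^p$ over the laws on $\{-n,-n+2,\dots,n\}$ with the first $2m$ moments of $\bar Z$. The construction in Lemma \ref{constr} shows that
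\begin{equation}\label{Mt}
C(N,p,k)^p\ge M(t)/(n+t^2)^{p/2}.
\end{equation}

\begin{lemma}\label{rigid}
Let $t=t_N\in[0,2]$. For large $N$, the maximum $M(t)$ is attained by $P_Y$ for an admissible $Y$. Moreover, suppose that an extremal vector is proportional to $(1+b_1,\dots,1+b_n,t)$, where $\sum b_i=0$ and $\|b\|_2\to0$. Then, for large $N$, $b=0$ and equality holds in \eqref{Mt}.
\end{lemma}

\begin{proof}
Put $f(z)=|z+t|^p$. By linear programming duality there is a polynomial $\Phi$ of degree at most $2m$ with $\Phi\ge f$ on $\{-n,-n+2,\dots,n\}$ and $\EE\Phi(\bar Z)=M(t)$. Every optimal law is supported where $\Phi=f$.

The law built in Lemma \ref{constr} has $\Delta\le O(1)$ when paired with the normalization of $(1,\dots,1,t)$, by \eqref{low}. Hence so does an optimal law. By Lemma \ref{rough}, an optimal law has atoms $y_j=x_j\sqrt N+O(1)$. The function $\Phi-f$ vanishes at $y_j$ and is nonnegative at $y_j\pm2$. It therefore has a second zero $y_j'\in[y_j-2,y_j+2]$, counting multiplicity. The polynomial $R(z)=\prod_j(z-y_j)(z-y_j')$ is nonnegative on $n+2\ZZ$.

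Let $I$ and $L$, of degree less than $2m$, interpolate $f$ and $f'$ at the zeros of $R$. Write $f=I+R\Psi$. Then $\Phi-f=R\,(\gamma-\Psi)$ for a constant $\gamma\ge\Psi(\pm n)$. In the variable $x=(z+t)/\sqrt N$ we have $f=N^{p/2}|x|^p$, and the nodes converge in pairs to the distinct points $x_j$. As $|x|^p$ is $C^4$, the interpolants of $|x|^p$ and of its derivative have bounded coefficients, and
\begin{equation}\label{interp}
|f'(z)-L(z)|\le C(\sqrt N+|z|)^{2\lambda-1}|R(z)|.
\end{equation}
By the Hermite--Genocchi formula, $n^{-2\lambda}\Psi(ny)\to|y|^{2\lambda}$ uniformly on $[-1,1]$. The formula $\Psi=(f-I)/R$ shows that the derivatives also converge uniformly on $\frac12\le|y|\le1$. Hence, at lattice points,
\begin{equation}\label{slack}
(\Phi-f)(z)\ge cN^{2\lambda-1}(n-|z|)R(z).
\end{equation}

Take an optimal law which is a vertex of the feasible polytope, so that it has at most $2m+1$ atoms. By \eqref{slack}, it is one of the measures of Lemma \ref{constr}, with some parameter $t'\in[-1,1]$. Its masses are nonnegative, so $|s_j|\le2+o(1)$. Its support therefore lies in $\Omega_N$, and it equals some $P_Y$.

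For the second assertion, the signs $\xi_i=\eps_i\eps_N$, $i\le n$, are $2m$-wise independent. Put $Z=\sum\xi_i$, $B=\sum b_i\xi_i$ and $\beta=\|b\|_2$. Then $B^2\le\beta^2(n-Z^2/n)$. As $n-|Z|$ is even, this gives $|B|\le\beta\min\{\sqrt N,n-|Z|\}$. Treating $|Z|\le n/2$ and $|Z|>n/2$ separately, we obtain
\begin{equation}\label{Bb}
|B|(\sqrt N+|Z|)^{2\lambda-1}\le C\beta N^{2\lambda-1}(n-|Z|).
\end{equation}
By Taylor's formula,
\begin{align*}
f(Z+B)-f(Z)-f'(Z)B&\le CB^2(\sqrt N+|Z|)^{p-2}\\
&\le CN^{p/2-1}B^2+C|B|(\sqrt N+|Z|)^{2\lambda-1}R(Z).
\end{align*}
Here we used that $R(Z)\ge c(\sqrt N+|Z|)^{2m}$ once $|Z|$ exceeds a fixed multiple of $\sqrt N$. For small $\beta$, \eqref{interp}, \eqref{slack} and \eqref{Bb} now give
$$
f(Z+B)\le\Phi(Z)+L(Z)B+CN^{p/2-1}B^2 .
$$
The term $L(Z)B$ has degree at most $2m$. Its mean can thus be computed for independent signs, where it is a multiple of $\sum b_i=0$. Since $M(t)\ge cN^{p/2+\lambda}$,
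$$
C(N,p,k)^p\le\frac{M(t)}{(n+t^2)^{p/2}}\cdot\frac{1+C\beta^2N^{-1-\lambda}}{(1+\beta^2/(n+t^2))^{p/2}} .
$$
For large $N$ the last factor is less than $1$ unless $\beta=0$. Comparison with \eqref{Mt} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (c) is contained in Lemma \ref{near}. Rescale an extremal vector, ordered as in that lemma, so that its first $n$ coordinates have mean $1$. Lemma \ref{rigid} shows that for large $N$ it equals $(1,\dots,1,t)$, with $t=1-u_N+o(1)\ge0$.

If $t\to1$ along a subsequence, then $\|\sqrt Na-\one\|_2\to0$. Lemma \ref{rigid} then applies with any coordinate in the last place, so $t=1$ eventually. Hence $t\in[0,1-c]\cup\{1\}$ for some $c>0$. The functions $\ell_N$ are uniformly Lipschitz, so (a) follows. Part (b) follows from \eqref{Mt} and Lemma \ref{rigid}.
\end{proof}

For $k=4,5$ the transition between the two kinds of extremizer is explicit.

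\begin{corollary}\label{four}
Let $k\in\{4,5\}$, $p>14/3$ and $\eta>0$. Put $d=\dist(\sqrt N-N,2\ZZ)$ and $d^*=2-8/p$, and let $N$ be large in terms of $p$ and $\eta$. If $d\le d^*-\eta$, the extremal coefficients have equal moduli. If $d\ge d^*+\eta$, the extremal vectors are proportional to $(1,\dots,1,1-d+o(1))$, up to signs and order. In particular, for $14/3<p<8$, the $N$ for which equal coefficients are not extremal have density $8/p-1$.
\end{corollary}

\begin{proof}
By \eqref{ell}, $\ell_N(u)=2\phi(d)+\frac p2u(d^*-u)$ on $[0,d]$, and $\ell_N(u)=\ell_N(d)+\frac p2(\phi(u)-\phi(d))$ on $[d,1]$. Apply Theorem \ref{main}(a). For the density, note that $\sqrt N$ is equidistributed modulo $2$ along each parity class, so that $d$ is equidistributed in $[0,1]$.
\end{proof}

Finally, we show that $14/3$ cannot be replaced by a smaller number.

\begin{proposition}\label{sharp}
Let $k\in\{4,5\}$ and $4<p<14/3$. If $N=h^2+h+5$ with $h$ odd and sufficiently large, then no extremal vector has $N-1$ coordinates of equal modulus.
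\end{proposition}

\begin{proof}
Here $\lambda<1/3$ and $d\to1/2$, so $\ell_N^*\to1+3\lambda/4$ by \eqref{ell}. Suppose that an extremal $a$ has $a_1=\dots=a_n$. Average the law over permutations of these coordinates. In Lemma \ref{key} we then have $\mu_i=1-O(1/N)$ for $i\le n$. Use the forms leading to \eqref{G1}, with $z$ the vector of signs of $\mu$ and with $N$ as one of the two distinguished indices. Then $\Sigma=o(1)$ and $|U|=1-|\mu_N|+o(1)$, so
\begin{equation}\label{onlyone}
\Delta\ge\ell_N(1-|\mu_N|)-o(1)\ge1+3\lambda/4-o(1).
\end{equation}

We construct a better pair. Consider two laws of $(\rho,y)$ on $E=\{-\frac32,\frac12,\frac52\}\times\{-1,1\}^5$. In the first, $y$ is uniform on $\{\prod y_i=-1\}$ and $\rho=-\frac12\sum y_i$. In the second, $y$ is uniform, and $\rho$ is independent of $y$, has mean zero and takes all three values. Let $\omega$ be their mixture with weights $1-\delta$ and $\delta>0$, and put $t=(1-\delta)/2$. Then $\omega$ has full support. With $y_I=\prod_{i\in I}y_i$, it satisfies
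\begin{equation}\label{limit}
\begin{gathered}
\omega(1)=1,\qquad\omega(y_I)=0\quad(1\le|I|\le4),\\
\omega(\rho y_I)=0\quad(|I|=0,2),\qquad\omega(\rho y_i)=-t .
\end{gathered}
\end{equation}

Let $s=N-5$. We seek a law of $(Z,y)$ with two parts. The first is a measure $\omega'$ on $E$, with $Z=h+\frac12+\rho$. The second has mass $\pi=\frac2{s(s-1)}(1-\chi/s)$; on it $Z=s$, and the $y_i$ are independent with mean $t$. Given such a law, choose $s$ signs uniformly with sum $Z$, append $y$, and multiply by an independent sign. The result is $5$-wise independent provided that the functions
\begin{gather*}
y_I\ \ (|I|=0,2,4),\qquad\frac{Zy_I}{\sqrt s}\ \ (|I|=1,3),\qquad\frac{(Z^2-s)y_I}{2\sqrt s}\ \ (|I|=0,2),\\
\frac{Z(Z^2-s)y_i}{2s},\qquad\frac{(Z^2-s)^2}{4s}
\end{gather*}
have the same means as for independent signs. These means are $1$ for the constant, $(s-1)/2$ for the last function, and $0$ otherwise.

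This is a linear system for $(\omega',\chi)$. Since $Z-\sqrt s\to\rho$ on $E$, it converges to the system consisting of \eqref{limit} for $\omega'$ and the equation $\chi=2\omega'(\rho^2)$. The limiting system has full row rank, because the functions in \eqref{limit} are linearly independent on $E$. So there are solutions converging to $(\omega,2\omega(\rho^2))$, and for large $h$ they define probability laws.

Take $a$ proportional to $(1,\dots,1,t,t,t,t,t)$. Before symmetrization, $S$ has conditional mean $\sqrt{s+5t^2}$ on the second part. By \eqref{low} and Jensen's inequality,
$$
\Delta\le2\omega(\rho^2)-10+\tfrac{5p}2(1-t^2)+o(1).
$$
As $\delta\to0$, we have $\omega(\rho^2)\to5/4$, and the main term tends to $15\lambda/4$. This is less than $1+3\lambda/4$. For a small fixed $\delta$ we contradict \eqref{onlyone}.
\end{proof}

\begin{remark}
Unequal coefficients occur for every $k\ge4$. By Dirichlet's theorem there are integers $h\to\infty$ with $x_jh\to0$ modulo $2$ for all $j$. Let $N$ be the odd one of $h^2$ and $h^2+1$. Then $\ell_N(0)\to m$ and $\ell_N(1)\to\lambda$. So for each $p<4m$ covered by Theorem \ref{main}, equal coefficients fail to be extremal for infinitely many $N$. For $p>4m$, \eqref{ell} gives $\ell_N(u)-\ell_N(0)\ge(\lambda-m)u$, and hence $u=0$ for all large $N$.
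\end{remark}

\begin{remark}
For every $p>2m$, Lemmas \ref{constr} and \ref{key} place the extremal deficit between $-o(1)$ and $m+o(1)$. Thus
$$
C(N,p,k)^p=m!\,N^{p/2-m}+\kappa+O(N^{p/2-m-1})
$$
without further restriction on $p$. We have not determined the exact constant for $4<p\le14/3$ when $k=4,5$, or for $2m<p\le5m/2$ when $k\ge6$. We do not claim that $5m/2$ is the best threshold, and we have not estimated $N_0$.
\end{remark}

\begin{thebibliography}{9}

\bibitem{BGP} I. Benjamini, O. Gurel-Gurevich, R. Peled, \emph{On $k$-wise independent distributions and Boolean functions}, arXiv:1201.3261.

\bibitem{BEKK} D. Berend, P. A. Ernst, A. Kontorovich, R. Kumar, \emph{Exact expressions for the maximal probability that all $k$-wise independent bits are 1}, arXiv:2407.18688.

\bibitem{DL} M. Deza, M. Laurent, \emph{Geometry of Cuts and Metrics}, Springer, 1997.

\bibitem{PS1} B. Pass, S. Spektor, \emph{On Khintchine type inequalities for pairwise independent Rademacher random variables}, arXiv:1412.7859.

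\bibitem{PS2} B. Pass, S. Spektor, \emph{On Khintchine type inequalities for $k$-wise independent Rademacher random variables}, arXiv:1708.08775.

\bibitem{PYY} R. Peled, A. Yadin, A. Yehudayoff, \emph{The maximal probability that $k$-wise independent bits are all 1}, arXiv:0801.0059.

\bibitem{Pr} A. Pr\'ekopa, \emph{Boole--Bonferroni inequalities and linear programming}, Oper. Res. 36 (1988), 145--162.

\bibitem{Z} H. Zhang, \emph{Proof of the Holevo--Utkin conjecture on sharp $\ell_p$ norms for zero-sum vectors}, arXiv:2605.05243.

\end{thebibliography}

\end{document}
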